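# Minimax Estimation of Heterogeneous Covariate Effects from the Order of the Subjects Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gene effects may change with a clinical variable such as age. Luo, Zhang and Sun proposed to estimate such effects using only the order that this variable induces on the subjects. We determine how accurately this can be done. Suppose that $q$ of $p$ covariates are relevant. As a function of the auxiliary variable, their coefficient vector lies in a fixed Hölder ball of order $s\ge1$, and the $N$ values of that variable are unobserved and arbitrarily spaced. For Gaussian errors, well-conditioned sub-Gaussian covariates and $q\log(ep/q)\le cN$, the minimax squared error has order
$$\frac{q\log(ep/q)}{N}+\Big(\frac qN\Big)^{2s/(2s+1)}+N^{-2/3}.$$
A penalized estimator attains this rate in polynomial time and adapts to $s$ in a bounded range, given the noise level and bounds on the sparsity and conditioning. The last term is the entire cost of observing only the order, and it does not grow with $q$. Nonasymptotic bounds hold for fixed designs under a blockwise sparse eigenvalue condition.

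**Keywords:** heterogeneity; varying coefficients; ranks; penalization; minimax rate

## 1. Introduction

In genomic regression, the effect of a gene often drifts with a trait of the patient. The trait may be unevenly distributed, and its scale may be arbitrary. Luo, Zhang and Sun [1] therefore sort the subjects by the trait and use nothing else about it. Their estimator combines an adaptive group Lasso with a penalty on squared second differences, and their Theorem 1 bounds its error. That bound involves an eigenvalue which vanishes when $2p>N$. When the bound is finite, its square is of larger order than $qN^{-1/2}$ (Remark 1).

Most theory for varying coefficients uses the values of the auxiliary variable. Wei, Huang and Li [2] study the group Lasso. Klopp and Pensky [3] obtain minimax rates, up to at most a factor $\log p$, for an observed index that is independent of the covariates and has a density bounded above and below. Lu et al. [4] analyze group and roughness penalties with observed times and fewer covariates than observations. In sparse additive models, the optimal rate is the sum of a selection term and a smoothing term [5].

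When only the order is known, a smooth coefficient can jump between neighboring subjects, although its total variation stays bounded. For a single sequence, bounded variation gives the classical rate $N^{-2/3}$ [6,7]. For a $q$-dimensional sequence it gives $(q/N)^{2/3}$. This ignores that all the coefficients are composed with the *same* monotone map. Composite functions are studied in [8,9]. The closest result in spirit is that of Baraud and Birgé [9]. They bound the risk for a scalar composition by the sum of the risks of its parts, up to a logarithm, using abstract model selection. Spectral estimation with a shared monotone factor appears in [10].

We improve on this work in three respects. First, we find the minimax rate for the problem of [1] up to constants, with $p\gg N$ allowed and no condition on the spacing of the auxiliary values. To our knowledge this rate is new. Second, we attain it in polynomial time, for correlated covariates whose distribution may change with the subject. Third, we show that the order is as informative as the values when $q\gtrsim N^{(s-1)/(3s)}$, for a fixed Hölder radius and noise level. Our estimator differs from that of [1]. Linear smoothers, including the refitting step of [1] with fixed tuning, are polynomially slower in the range described in Theorem 2(b) and Section 3.

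Section 2 gives the method and the results, Section 3 compares rates, and Section 4 lists limitations. The proofs are in Appendices A–D.

## 2. Materials and Methods

The subjects are sorted by the auxiliary variable, and
$$y^n=X^n\beta^n+\varepsilon^n,\qquad n=1,\dots,N,\tag{1}$$
with fixed rows $X^n\in\mathbb R^p$. Put $Y=(y^n)_n$. Superscripts index rows and subscripts index columns. Thus $b^I$ is the submatrix of $b$ with rows in $I$, and $b_A$ is $b$ with the columns outside $A$ set to zero. The norm $\|\cdot\|$ is Euclidean or Frobenius. Let $S=\{j:\beta_j\ne0\}$. As in [1], the loss is
$$\|\hat\beta-\beta\|_{2,N}^2=\frac1N\sum_{n=1}^N\|\hat\beta^n-\beta^n\|^2 .$$

**Remark 1.** Let $\mathbf Z$ be the $N\times Np$ matrix of the map $\beta\mapsto(X^n\beta^n)_n$. Let $\mathbf J$ be the matrix of the second-difference penalty, and $\tau$ the least eigenvalue of $\mathbf Z^\top\mathbf Z/N+\lambda_2\mathbf J$. Theorem 1 of [1] bounds $\|\hat\beta-\beta\|_{2,N}$ by
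$$\frac{4\lambda_1\sqrt q/\alpha_2+2\lambda_2\|\mathbf J\beta\|}{\tau\sqrt N},$$
where $\lambda_1,\lambda_2$ are tuning parameters and $\alpha_2$ bounds the relevant initial estimates from below. Its Condition (C3) requires $\tau>0$ and $\lambda_2/\tau\to0$.

For $p\ge2$, a vector in $\ker\mathbf Z$ gives $\tau\le16\lambda_2$, so (C3) cannot hold as stated. If $2p>N$, then $\ker\mathbf Z$ meets the $2p$-dimensional kernel of $\mathbf J$ nontrivially, and $\tau=0$. Suppose that only $\tau>0$ is retained. Constant coefficients give $\tau=O(1/N)$ under (C1), while (C2) and the event $\Omega$ of [1] force $\lambda_1/\alpha_2\gg N^{-3/4}\log N\sqrt{\log p}$. The squared bound is then of larger order than $qN^{-1/2}\log^2N\log p$.

We first group the subjects. Take a power of two $M\le N$, and put
$$m=N/M,\qquad B_i=\{n:(i-1)m<n\le im\},\qquad n_i=\min B_i .$$
Then $m/2\le|B_i|\le2m$. Let $X_{(i)}$ have rows $X^n/\sqrt m$, $n\in B_i$. For $b\in\mathbb R^{M\times p}$, put $\mathcal Xb=(X_{(i)}b^i)_{i\le M}\in\mathbb R^N$.

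A *dyadic partition* is obtained from $\{1,\dots,M\}$ by repeatedly halving cells. For any partition $\mathcal Q$ into intervals, $P_{\mathcal Q}$ averages rows over its cells.

Fix an integer $r\ge2$. Let $T$ be a nonempty set of covariates, and let $\mathcal P,\mathcal Q$ be dyadic partitions with $\mathcal Q$ refining $\mathcal P$. The model $\mathcal M(T,\mathcal P,\mathcal Q)$ consists of the matrices $b=b_T$ such that

- on each cell of $\mathcal Q$, the row $b^i$ is a polynomial in $n_i$ of degree less than $r$;
- on each cell $I$ of $\mathcal P$, the matrix $b^I$ has rank at most $r$.

Each candidate $b$ below comes with its model. The objective is
$$F(b)=\|Y-\mathcal Xb\|^2+\lambda\,\mathrm{df},\qquad \mathrm{df}=|T|\log\frac{ep}{|T|}+|T||\mathcal P|+|\mathcal Q|.\tag{2}$$

*Rationale.* A short arc of a smooth curve lies near an $r$-dimensional subspace, however irregularly the subjects are placed on it. The coarse partition $\mathcal P$ identifies the arcs, at a cost of $|T|$ each. The fine partition $\mathcal Q$ follows the irregular placement, at a cost of only one per cell.

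Several tools are borrowed: adaptive dyadic approximation [11], tree pruning [12], complexity and rank penalties [13,14], and local singular value decompositions [15]. The screening step follows the pattern of subspace pursuit [16] with approximate projections [17]. The additional ingredients are Lemmas A2 and A3, which hold for arbitrary spacing.

### 2.1. Computation

We minimize (2) over a short list of candidates. The inputs are $M,r,\lambda$, a sparsity bound $\bar q\le p$ and a conditioning bound $\kappa\ge1$. Put $\nu=\lceil16\kappa^2\log(64\kappa^2)\rceil$.

Let $\mathcal X_T$ be the restriction of $\mathcal X$ to matrices supported on $T$, and let $\Pi_T$ project orthogonally onto its range. Define
$$W(T)=\mathcal X_T^+Y,\qquad R(T)=\mathcal X^\top(\mathrm{Id}-\Pi_T)Y .$$
So $W(T)$ is the blockwise least squares fit on $T$, padded with zero columns. The *score* of $z\in\mathbb R^M$ is
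$$h(z)=\max_{\mathcal Q\text{ dyadic}}\{\|P_{\mathcal Q}z\|^2-\lambda(|\mathcal Q|-1)\}\ge0 .$$

We also need *grids*. Put $H=32r^4\log_2(2M)$. For $i$ in an integer interval $J$, let $\mathrm{dist}(i)$ be the distance to the nearest integer outside $J$. A *shell of level $l$* is the part of $\{i:2^l\le\mathrm{dist}(i)<2^{l+1}\}$ lying in one half of $J$. Cut each shell, by a fixed rule, into at most $H$ intervals of at most $\lceil2^l/H\rceil$ points. A grid of an interval $I$ is obtained by cutting $I$ into at most $r-1$ intervals $J$ and subdividing each in this way. There are at most $|I|^{r-2}$ grids, each with at most $64r^5\log_2^2(2M)$ cells.

Steps 1 and 2 are run for each $d=1,\dots,\bar q$.

1. **Screening.** Start from $T=\emptyset$. Repeat the following cycle $\lceil\log_2(2N+\|Y\|^2/\lambda)\rceil$ times, and call the result $T_d$.

   (a) Repeat $\nu$ times: replace $T$ by its union with the $d$ indices $j\le p$ having the largest $h(R_j(T))$.

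   (b) Keep only the $d$ members of $T$ with the largest $h(W_j(T))$.

2. **Smoothing.** Put $W=W(T_d)$. On a dyadic interval $I$, allow two kinds of local fit.

   (a) The least squares fit to $W^I$ by a polynomial in $n_i$ of degree less than $r$. Here $I$ is a single cell of $\mathcal Q$.

   (b) A matrix $P_{\mathcal Q_I}W^IV$, where $\mathcal Q_I$ is a dyadic partition of $I$. Here $V$ projects onto the $\min(r,d)$ leading right singular vectors, in $\mathbb R^{T_d}$, of $P_{\mathcal G}W^I$ for some grid $\mathcal G$ of $I$.

   Let $\hat b_d$ minimize $\|W-b\|^2+\lambda\,\mathrm{df}$ over all matrices assembled from local fits on the cells of a dyadic partition $\mathcal P$.

3. **Final choice.** Let $\hat b$ minimize $F$ among $\hat b_1,\dots,\hat b_{\bar q}$. Set $\hat\beta^n=\hat b^i/\sqrt m$ for $n\in B_i$.

The score, the choice of $\mathcal Q_I$ for a given $V$, and the choice of $\mathcal P$ all have criteria that are additive over cells. Each is solved exactly by one pass up the dyadic tree. For fixed $r$ and $\kappa$, the cost is therefore polynomial in $N$, $p$ and $\log(2+\|Y\|^2/\lambda)$, with singular value decompositions counted at their usual cost. For $r=2$ there is one grid per interval.

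### 2.2. Statistical Properties

We use three conditions.

**(A1)** The errors are independent, and $\mathbb Ee^{a\varepsilon^n}\le e^{a^2\sigma^2/2}$ for all real $a$.

**(A2)** For every $i$ and every $v$ with at most $(\nu+2)\bar q$ nonzero entries,
$$\kappa^{-1}\|v\|^2\le\|X_{(i)}v\|^2\le\kappa\|v\|^2 .$$

**(A3)** We have $\max(1,|S|)\le q\le\bar q$, $1\le s\le r$ and $L\ge\sigma N^{-1/4}$. There are numbers $u_1\le\dots\le u_N$ and $0\le t_1\le\dots\le t_N\le1$ with the following property. For all $n\le n'$, there is an $\mathbb R^p$-valued polynomial $\varphi$ of degree less than $r$ such that
$$\|\beta^{n'}-\beta^n\|\le L(t_{n'}-t_n),\qquad \max_{n\le l\le n'}\|\beta^l-\varphi(u_l)\|\le L(t_{n'}-t_n)^s .$$

Condition (A2) replaces (C3) of [1] and permits $p\gg N$. Condition (A3) quantifies the smooth variation that motivates [1].

The main example of (A3) is the Hölder class $\mathcal H(q,s,L)$. It consists of the arrays $\beta^n=f(u_n)$ with arbitrary $0\le u_1\le\dots\le u_N\le1$. Here $f$ has at most $q$ nonzero coordinates and is $L$-Lipschitz, and its derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Both constants refer to the Euclidean norm. Taylor's formula gives (A3) with $t_n=u_n$.

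Define
$$\psi_1=\frac{\sigma^2q\log(ep/q)}N,\qquad \psi_2=L^{\frac2{2s+1}}\Big(\frac{\sigma^2q}N\Big)^{\frac{2s}{2s+1}},\qquad \psi_3=\Big(\frac{\sigma^2L}N\Big)^{\frac23},$$
and $\psi=\psi_1+\psi_2+\psi_3$.

**Theorem 1.** *Assume (A1)–(A3). Let $\lambda=c_\lambda\sigma^2$, where $c_\lambda$ exceeds a constant depending only on $\kappa$ and $r$. For every $x\ge1$, with probability at least $1-e^{-x}$,*
$$\|\hat\beta-\beta\|_{2,N}^2\le C\Big(\psi_1+\psi_2+\psi_3+\frac{L^2m+\sigma^2x}N\Big),\tag{3}$$
*where $C$ depends only on $\kappa,r,s,c_\lambda$. The term $\psi_3$ can be deleted if (A3) holds with $u_n=n$. It can also be deleted if the $u_n$ are observed and polynomials in $u_{n_i}$ replace polynomials in $n_i$.*

Appendices A and B contain the proof. The estimator does not use $q$, $s$, $L$ or the $t_n$, and it does not use the $u_n$ except in the last variant. The next result shows that (3) is sharp.

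**Theorem 2.** *Let the errors be independent $N(0,\sigma^2)$. Fix any design satisfying (A2), and let $1\le q\le\bar q$, $s\ge1$ and $L\ge\sigma N^{-1/4}$.*

*(a) If $L^2m/N\le C_0\psi$, there is $c=c(\kappa,s,C_0)>0$ such that*
$$\inf_{\tilde\beta}\ \sup_{\beta\in\mathcal H(q,s,L)}\Pr\big(\|\tilde\beta-\beta\|_{2,N}^2\ge c\psi\big)\ge c .$$
*For estimators that are given the $u_n$, the same holds with $\psi_1+\psi_2$ replacing $\psi$ in both the hypothesis and the conclusion.*

*(b) If $q\le NL^2/\sigma^2\le qM^2$, every estimator that is linear in $Y$ satisfies*
$$\sup_{\beta\in\mathcal H(q,s,L)}\mathbb E\|\tilde\beta-\beta\|_{2,N}^2\ge c(\kappa)\,\sigma L\sqrt{q/N},$$
*even if it is given $S$.*

**Corollary 1.** *Fix $L,\sigma,K_0,r$ and $s\in[1,r]$, and let the errors be independent $N(0,\sigma^2)$. Let the rows $X^n$ be independent of each other and of the errors. Suppose that, for unit $v$, $X^nv$ has sub-Gaussian norm at most $K_0$ and second moment at least $K_0^{-2}$. Let $N$ be large and $q\log(ep/q)\le cN$, with $c$ small. Take $\bar q=q$, and let $m$ be a sufficiently large constant multiple of $q\log(ep/q)+\log N$, up to a factor of two.*

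*Then (A2) holds, with $\kappa=\kappa(K_0)$, with probability at least $1-1/N$. For every such design, the minimax rate in probability over $\mathcal H(q,s,L)$ is*
$$\frac{q\log(ep/q)}N+\Big(\frac qN\Big)^{\frac{2s}{2s+1}}+N^{-2/3},$$
*and $\hat\beta$ attains it. If the $u_n$ are observed, the minimax rate is the sum of the first two terms.*

Appendix C proves both statements. The screening step also gives selection consistency, at a signal level that does not involve $\psi_3$.

**Theorem 3.** *Under the assumptions of Theorem 1, put $D=N\psi_1+N\psi_2+L^2m+\sigma^2x$. There is $C=C(\kappa,r,s,c_\lambda)$ such that, with probability at least $1-e^{-x}$,*
$$\{j:h(W_j(T_q))>\vartheta\}=S\qquad\text{whenever}\qquad CD\le\vartheta\le C^{-1}\min_{j\in S}\|\beta_j\|^2 .$$

The proof is in Appendix D. One may take $q=\bar q$ here.

**Remark 2.** Condition (C0) of [1] allows centered errors with tails $K\exp(-Cz^t)$. Under it, Theorem 1 holds with $\sigma$ a multiple of $(\log N)^{1/t}$ and an additional failure probability $1/N$. To see this, truncate the errors at that level and recenter them. The recentering vector has norm $O(1)$. It can be added to the vector $\varepsilon_0$ of Appendix A, of which only the norm is used.

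## 3. Comparison of Rates

Fix $L$ and $\sigma$, take $s=2$, and use the design of Corollary 1. The table lists squared errors, with the term $\psi_1$ omitted from the minimax rates.

| Setting | Squared error | $q=N^{1/6}$, $\log p\le N^{1/6}$ |
|---|---|---|
| Bound of [1], for bounded covariates | $\gg qN^{-1/2}$ | $\gg N^{-1/3}$ |
| Linear estimators, $m\lesssim\sqrt{qN}$ | $\gtrsim(q/N)^{1/2}$ | $\gtrsim N^{-5/12}$ |
| Minimax, bounded variation only ($s=1$) | $(q/N)^{2/3}$ | $N^{-5/9}$ |
| **Minimax, order observed** | $(q/N)^{4/5}+N^{-2/3}$ | $N^{-2/3}$ |
| Minimax, values observed | $(q/N)^{4/5}$ | $N^{-2/3}$ |

If instead each relevant coefficient has a Hölder constant of order one, then $L^2\asymp q$. The bound (3) becomes
$$\frac{q\log(ep/q)}N+qN^{-2s/(2s+1)}+q^{1/3}N^{-2/3}+\frac{qm}N .$$

Condition (A3) also covers small second differences, the quantity penalized in [1]. Write $\nabla$ for the backward difference. Suppose $\sum_n\|\nabla\beta^n\|\le L$ and $\sum_n\|\nabla^2\beta^n\|^2\le L^2N^{-3}$, and set
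$$t_n=\frac13\Big\{\frac nN+\frac1L\sum_{l\le n}\big(\|\nabla\beta^l\|+N\|\nabla^2\beta^l\|\big)\Big\}.$$
Then $t_N\le1$ by the Cauchy–Schwarz inequality. Linear extrapolation on $[n,n']$ errs by at most $(n'-n)\sum_{n<l\le n'}\|\nabla^2\beta^l\|$. Hence (A3) holds with $s=2$, $u_n=n$ and constant $9L$, and the same estimator satisfies (3) without $\psi_3$.

## 4. Discussion

Under the conditions of Corollary 1, not knowing the auxiliary values costs as much as estimating one monotone sequence, however many covariates are relevant.

The results have limits. The procedure needs $\sigma$, $\kappa$ and $\bar q$, and a generous $\bar q$ forces longer blocks. Optimality is proved when $L^2m/N\lesssim\psi$. Unlike [3], we use one smoothness index for all coefficients. We do not claim that the signal condition in Theorem 3 is optimal. The constants are conservative, and we report no simulations or data analysis.

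## Appendix A. Preliminary Lemmas

Throughout, $D$ is as in Theorem 3, and $C$ may change from line to line. Put
$$\Lambda=NL^2/\sigma^2\ge\sqrt N,\qquad k=\max\{1,(\Lambda/q)^{1/(2s+1)}\},\qquad K=\Lambda^{1/3}.$$
Then
$$NL^2k^{-2s}\le\sigma^2qk\le D,\qquad NL^2K^{-2}=\sigma^2K=N\psi_3.\tag{4}$$

Let $\theta^i=\sqrt m\,\beta^{n_i}$, and write $Y=\mathcal X\theta+\varepsilon_0+\varepsilon$. Let $v_i$ be the total variation of $\beta^n$ within $B_i$, so that $\sum_iv_i\le L$. Expanding $\beta^n-\beta^{n_i}$ into increments and applying (A2) to each shows that $\varepsilon_0$ has norm at most $\sqrt{\kappa m}\,v_i$ on $B_i$. Therefore
$$\|\varepsilon_0\|^2\le\kappa mL^2,\qquad \sum_i\sum_{n\in B_i}\|\beta^n-\beta^{n_i}\|^2\le2mL^2.\tag{5}$$

For an interval $I$ of blocks, let $\mathcal U_I\subset\mathbb R^I$ be the space of vectors $(\varphi(u_{n_i}))_{i\in I}$, where $\varphi$ is a real polynomial of degree less than $r$. Such a polynomial has at most $r$ monotone pieces. Hence **after clipping to $[-a,a]$, its total variation is at most $2ra$.**

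**Lemma A1.** *There are dyadic partitions $\mathcal P^*$ and $\mathcal Q^*$, the second refining the first, and matrices $G^I$ with columns in $\mathcal U_I$, such that*
$$|\mathcal P^*|\le Ck,\qquad \sum_{I\in\mathcal P^*}\|\theta^I-G^I\|^2\le CD,$$
$$|\mathcal Q^*|\le C(k+K),\qquad \|\theta-P_{\mathcal Q^*}\theta\|^2\le CN\psi_3 .$$

**Proof.** We use the argument of [11]. Let $t(I)$ be the length of the range of $t_{n_i}$ on $I$. Halve $I$ as long as $(|I|/M)\,t(I)^{2s}>k^{-2s-1}$. The values $t(I)$ of disjoint intervals sum to at most one. So at most $\min\{2^l,k(k/2^l)^{1/(2s)}\}$ intervals are halved at depth $l$, and the sum over $l$ is at most $Ck$.

On a final cell, (A3) supplies $G^I$ with squared error at most $m|I|L^2t(I)^{2s}\le NL^2k^{-2s-1}$. By (4), this gives $\mathcal P^*$. Repeat the construction with $(1,K)$ in place of $(s,k)$, approximating by constants through the first inequality of (A3). Let $\mathcal Q^*$ be the common refinement of the two partitions. □

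The next lemma shows that a fixed *relative* accuracy needs only $O(k)$ cells, even with step functions. This keeps the irregular spacing out of the screening error.

**Lemma A2.** *Let $g=\theta_A$ for any set $A$ of covariates. There is a dyadic partition $\mathcal Q$ with $|\mathcal Q|\le Ck$ and*
$$\|g-P_{\mathcal Q}g\|^2\le(\|g\|^2+D)/(16\kappa^2).$$

**Proof.** Put $\gamma^i=g^i/\sqrt m$, $\rho^2=(\|g\|^2+D)/N$ and $\eta=1/(32\kappa)$. Then $\sum_i\|\gamma^i\|^2\le M\rho^2$, and $\rho\ge Lk^{-s}$ by (4). Let $a(I)=\rho+\max_{i\in I}\|\gamma^i\|$. Call $I$ *rough* if two of its rows $\gamma^i$ are more than $\eta a(I)$ apart. Say that $I$ has *class $l$* if $2^l\rho\le a(I)<2^{l+1}\rho$.

We claim that any disjoint family of rough intervals of class $l$ has at most $Ck2^{-l/s}$ members. Put $a=2^l\rho$. If the family is nonempty, then $\eta a<L$. Divide $[0,1]$ into
$$n_0=\lceil(4L/(\eta a))^{1/s}\rceil\le Ck2^{-l/s}$$
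equal parts, and group the indices $i$ by the part containing $t_{n_i}$. At most $n_0-1$ members of the family meet more than one group.

Within a group, (A3) gives a polynomial $\varphi$ with $\|\gamma^i-\varphi(u_{n_i})\|\le\eta a/4$. Each member inside the group contains two indices at which the values of $\varphi$ have norm at most $3a$ and are more than $\eta a/2$ apart. The values of $\varphi$ span a space of dimension at most $r$. Take orthonormal coordinates in that space and clip each to $[-3a,3a]$. Their total variations sum to at most $6r^2a$. The $u_n$ are ordered, so distinct members use nonoverlapping ranges of $u$, and each uses at least $\eta a/2$ of this variation. A group therefore contains at most $12r^2/\eta$ members, which proves the claim.

Summing over $l$, any disjoint family of rough intervals has at most $C_*k$ members. Put $\delta=16\eta^2/(C_*k)$. Construct $\mathcal Q$ by halving $I$ as long as it is rough and $|I|a(I)^2>\delta M\rho^2$.

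Fewer than $2/\delta$ dyadic intervals have $|I|/M>\delta$. Any other halved interval of class $l$ has $\delta4^{-l-1}<|I|/M\le\delta$, which allows at most $2l+2$ depths. Thus
$$|\mathcal Q|\le1+2/\delta+\sum_{l\ge0}(2l+2)\,Ck2^{-l/s}\le Ck .$$

The rough final cells contribute at most $C_*k\delta M\rho^2=16\eta^2M\rho^2$ to $\|\gamma-P_{\mathcal Q}\gamma\|^2$. On any other final cell, $a(I)\le2(\rho+\|\gamma^i\|)$ for all $i\in I$. These cells contribute at most $4\eta^2\sum_i(\rho+\|\gamma^i\|)^2\le16\eta^2M\rho^2$. Multiplying by $m$ finishes the proof. □

**Lemma A3.** *Every interval $I$ has a grid $\mathcal G_I$, determined by the $u_n$, such that $\|v\|^2\le2\|P_{\mathcal G_I}v\|^2$ for all $v\in\mathcal U_I$.*

**Proof.** Choose polynomials $\varphi_a$ of degree less than $r$ that represent an orthonormal basis of $\mathcal U_I$. Put $\ell=\sum_a\varphi_a^2$ and $\ell_i=\ell(u_{n_i})$. Then $\sum_i\ell_i\le r$, and $v_i^2\le\ell_i$ for every unit $v\in\mathcal U_I$.

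The polynomial $\ell$ is nonnegative and has degree at most $2r-2$. It is therefore constant or has at most $r-2$ local maxima. Cutting at these maxima divides $I$ into at most $r-1$ intervals $J$, on each of which $\ell_i$ is first nonincreasing and then nondecreasing. Let $\mathcal G_I$ be the resulting grid.

For $i\in J$, all indices between $i$ and one of the two ends of $J$ have $\ell$-value at least $\ell_i$. Hence $\ell_i\le r/\mathrm{dist}(i)$. On a shell of level $l$, a unit $v$ is thus bounded by $(r2^{-l})^{1/2}$, and its variation is at most $2r(r2^{-l})^{1/2}$. A cell of the shell is a single point or has at most $2^{l+1}/H$ points. The shell therefore contributes at most $8r^3/H$ to $\|v-P_{\mathcal G_I}v\|^2$. There are at most $2r\log_2(2M)$ shells, so $\|v-P_{\mathcal G_I}v\|^2\le1/2$. □

We now turn to the noise. Let $\Phi$ be a fixed linear map with $\|\Phi\|_{\rm op}^2\le\kappa$. The unit sphere of its range has a $1/2$-net with at most $5^{\operatorname{rank}\Phi}$ points. By (A1) and a union bound,
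$$\Pr\{\|\Phi\varepsilon\|^2>16\kappa\sigma^2(\operatorname{rank}\Phi+z)\}\le e^{-z}.\tag{6}$$

Next fix $T$ with $|T|\le\bar q$, a partition into intervals $I$, and orthogonal projectors $U_I$ on $\mathbb R^I$. Let $\xi$ be $\mathcal X_T^+\varepsilon$ or $\mathcal X_T^\top\varepsilon$. With probability at least $1-e^{-z}$,
$$\sum_I\|U_I\xi^I\|_{\rm op}^2\le64\kappa\sigma^2\Big\{\sum_I(2|T|+\operatorname{rank}U_I)+z\Big\}.\tag{7}$$
Indeed, $\|U_I\xi^I\|_{\rm op}\le2\max_v\|U_I\xi^Iv\|$, where $v$ runs over a $1/2$-net of the unit sphere of $\mathbb R^T$. Apply (6) to $\varepsilon\mapsto(U_I\xi^Iv_I)_I$ for each choice of net points $(v_I)$, and take a union bound.

**Lemma A4.** *If $c_\lambda\ge256\kappa$, the following hold together with probability at least $1-\frac34e^{-x}$.*

*(a) $\|\varepsilon\|^2\le C\sigma^2(N+x)$.*

*(b) Let $|T|\le(\nu+1)q$ and $|A|\le q$. Let $w$ be $\mathcal X_T^+(\varepsilon_0+\varepsilon)$ or $\mathcal X^\top(\mathrm{Id}-\Pi_T)(\varepsilon_0+\varepsilon)$. For all dyadic partitions $\mathcal Q_j$,*
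$$\sum_{j\in A}\|P_{\mathcal Q_j}w_j\|^2\le\frac\lambda2\sum_{j\in A}|\mathcal Q_j|+CD .$$

*(c) Let $|T|\le\bar q$ and $b\in\mathcal M(T,\mathcal P,\mathcal Q)$. Let $\xi$ be $\mathcal X_T^+\varepsilon$ or $\mathcal X^\top\varepsilon$. Then, with $C_1=C_1(\kappa,r)$,*
$$\langle\xi,b-\theta\rangle^2\le C_1\sigma^2(\mathrm{df}+x)\|b-\theta\|^2 .$$

**Proof.** Part (a) is (6) with $\Phi=\mathrm{Id}$. There are at most $4^l$ dyadic partitions with $l$ cells, and $\binom pd\le(ep/d)^d$. Hence $\sum_{\mathcal Q}e^{-3|\mathcal Q|}\le1$, and the sum of $e^{-3\,\mathrm{df}}$ over all models is at most one.

For (b), there are at most $\exp\{Cq\log(ep/q)\}$ pairs $(T,A)$. By (A2), the random part of $(P_{\mathcal Q_j}w_j)_{j\in A}$ is $\Phi\varepsilon$ with $\|\Phi\|_{\rm op}^2\le\kappa$ and rank at most $\sum_j|\mathcal Q_j|$. Use (6) with $z=3\sum_j|\mathcal Q_j|+Cq\log(ep/q)+x$ and take a union bound. The part due to $\varepsilon_0$ is bounded by (5).

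For (c), the model is closed, so it has a nonrandom point $b_0$ nearest to $\theta$. Then $\|b_0-\theta\|\le\|b-\theta\|$ and $\|b-b_0\|\le2\|b-\theta\|$. The term $\langle\xi,b_0-\theta\rangle$ is controlled by (6) with rank one, since $b_0-\theta$ has at most $2\bar q$ nonzero columns.

For $I\in\mathcal P$, let $U_I$ project onto the piecewise polynomials of the model on $I$, so that $\sum_I\operatorname{rank}U_I\le r|\mathcal Q|$. Each $(b-b_0)^I$ has rank at most $2r$. Therefore
$$\langle\xi,b-b_0\rangle^2\le2r\|b-b_0\|^2\sum_{I\in\mathcal P}\|U_I\xi_T^I\|_{\rm op}^2 .$$
Apply (6) and (7) with $z=3\,\mathrm{df}+x+3$, and take a union bound over the models. □

## Appendix B. Proof of Theorem 1

We work on the event of Lemma A4 and follow the run with $d=q$.

**Step 1: screening.** Write $h_A(z)=\sum_{j\in A}h(z_j)$. Let $w$ be as in Lemma A4(b), let $|A|\le q$, and let $\mathcal Q$ be dyadic with $|\mathcal Q|\le Ck$. The inequalities $\frac12\|a\|^2-\|a'\|^2\le\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ and (4) give, for every matrix $z$,
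$$\tfrac12\|P_{\mathcal Q}z_A\|^2-CD\le h_A(z+w)\le2\|z_A\|^2+CD.\tag{8}$$

Every set $T$ visited by the algorithm has at most $(\nu+1)q$ elements. Put $\mu=(\mathrm{Id}-\Pi_T)\mathcal X\theta$ and $E(T)=\|\mu\|^2$. By (A2),
$$\kappa^{-1}\|\theta_{S\setminus T}\|^2\le E(T)\le\kappa\|\theta_{S\setminus T}\|^2.\tag{9}$$

*Adding covariates.* Let $A$ be the set chosen in Step 1(a) of the algorithm. We show that
$$E(T\cup A)\le\Big(1-\frac1{16\kappa^2}\Big)E(T)+CD.\tag{10}$$
This is immediate if $E:=E(T)\le D$. Otherwise put $g=\theta_{S\setminus T}$ and $z=\mathcal X^\top\mu$, and take $\mathcal Q$ from Lemma A2. By (9), $\|\mathcal X(g-P_{\mathcal Q}g)\|^2\le E/8$. Since $\langle\mu,\mathcal Xg\rangle=E$,
$$E/2\le\langle\mu,\mathcal XP_{\mathcal Q}g\rangle=\langle P_{\mathcal Q}z_S,g\rangle\le\|P_{\mathcal Q}z_S\|\sqrt{\kappa E}.$$
Thus $\|P_{\mathcal Q}z_S\|^2\ge E/(4\kappa)$. Now $R(T)=z+w$ and $h_A(R(T))\ge h_S(R(T))$, so (8) gives $\|z_A\|^2\ge E/(16\kappa)-CD$. Finally,
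$$E(T)-E(T\cup A)=\|\Pi_{T\cup A}\mu\|^2\ge\|z_A\|^2/\kappa,$$
which proves (10).

*Removing covariates.* Write $W(T)=\theta+\Delta+w$, where $\Delta=\mathcal X_T^+\mathcal X\theta-\theta$. Then $\mathcal X\Delta=-\mu$, so $\|\Delta\|^2\le\kappa E(T)$. For $A\subset S$, take $\mathcal Q$ from Lemma A2 with $g=\theta_A$. Then
$$\|\theta_A\|\le\tfrac14(\|\theta_A\|+\sqrt D)+\|P_{\mathcal Q}(\theta+\Delta)_A\|+\|\Delta\|.$$
By (8), it follows that
$$\|\theta_A\|\le\tfrac43\Big\{\sqrt{2h_A(W(T))}+\|\Delta\|\Big\}+C\sqrt D.\tag{11}$$

Let $T'$ be the set kept in Step 1(b) of the algorithm. Columns outside $T$ have score zero, and $|S\setminus T'|\le|T'\setminus S|$. Hence, by (8),
$$h_{S\setminus T'}(W(T))\le h_{T'\setminus S}(W(T))\le2\|\Delta\|^2+CD .$$
Now (11) gives $\|\theta_{S\setminus T'}\|\le4\|\Delta\|+C\sqrt D$, and (9) gives
$$E(T')\le32\kappa^2E(T)+CD.\tag{12}$$

By (10), (12) and the choice of $\nu$, one cycle replaces $E$ by at most $E/2+CD$. Initially, $E(\emptyset)\le3\|Y\|^2+C(D+\sigma^2N)$ by Lemma A4(a) and (5). The prescribed number of cycles therefore yields $E(T_q)\le CD$. Consequently,
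$$W:=W(T_q)=\theta+\zeta+\xi,\qquad \xi=\mathcal X_{T_q}^+\varepsilon,\qquad \|\zeta\|^2\le CD.\tag{13}$$

**Step 2: a good candidate.** Put $\mathcal E(b)=\|b-\theta\|^2+\sigma^2\mathrm{df}$. We show that, outside an event of probability $e^{-x}/4$, the smoothing step has a candidate $b^*$ with
$$\mathcal E(b^*)\le C(D+N\psi_3).\tag{14}$$
Outside $T_q$ we have $\theta=-\zeta$, so those columns contribute at most $CD$. For the rest of this step, all matrices are restricted to the columns in $T_q$.

First suppose that $u_n=n$, or that the observed $u_n$ are used in the fits. Let $U_I$ project onto $\mathcal U_I$, and take $b^{*I}=U_IW^I$ for $I\in\mathcal P^*$. Apply (7) to all sets $T$ of size $q$, with $z=q\log(ep/q)+x+2$. This gives
$$\sum_I\|U_I\xi^I\|^2\le r\sum_I\|U_I\xi^I\|_{\rm op}^2\le CD .$$
Lemma A1, (4) and (13) now give $\mathcal E(b^*)\le CD$. This case includes $s=1$, because (A3) then holds with constant polynomials and hence with $u_n=n$.

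Now let $s>1$, with arbitrary $u_n$. For $I\in\mathcal P^*$, let $\mathcal Q_I$ be the restriction of $\mathcal Q^*$ to $I$, and take $\mathcal G_I$ from Lemma A3. Let $U_I$ project onto the sum of the spaces of step functions on $\mathcal Q_I$ and on $\mathcal G_I$. These projectors are nonrandom.

Since $k\le\Lambda^{1/(2s+1)}$, $M\le\Lambda^2$ and $s>1$, we have $k\log^2(2M)\le CK$. Thus $\sum_I\operatorname{rank}U_I\le CK$. Applying (7) to all $T$ of size $q$ as before,
$$\sum_I\|U_I\xi^I\|_{\rm op}^2\le C(D+N\psi_3).\tag{15}$$

Let $V_I$ be the projector that the algorithm computes from $\mathcal G_I$. Put
$$\delta_I=\|P_{\mathcal G_I}(W^I-G^I)\|_{\rm op}\le\|\theta^I-G^I\|+\|\zeta^I\|+\|U_I\xi^I\|_{\rm op}.$$
The matrix $G^I$ has rank at most $r$. By the optimality of the truncated singular value decomposition, $\|P_{\mathcal G_I}W^I(\mathrm{Id}-V_I)\|_{\rm op}\le\delta_I$. Hence $\|P_{\mathcal G_I}G^I(\mathrm{Id}-V_I)\|_{\rm op}\le2\delta_I$. The columns of $G^I(\mathrm{Id}-V_I)$ lie in $\mathcal U_I$, so Lemma A3 gives
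$$\|G^I(\mathrm{Id}-V_I)\|^2\le8r\delta_I^2.\tag{16}$$

Take $b^{*I}=P_{\mathcal Q_I}W^IV_I$. Then
$$\theta^I-b^{*I}=\theta^I(\mathrm{Id}-V_I)+(\theta^I-P_{\mathcal Q_I}\theta^I)V_I-P_{\mathcal Q_I}\zeta^IV_I-P_{\mathcal Q_I}\xi^IV_I .$$
The first term has squared norm at most $2\|\theta^I-G^I\|^2+16r\delta_I^2$, by (16). The last has squared norm at most $r\|U_I\xi^I\|_{\rm op}^2$. Summing over $I$ and using Lemma A1, (13) and (15), we get $\|b^*-\theta\|^2\le C(D+N\psi_3)$. The same bound holds for $\sigma^2\mathrm{df}$, by Lemma A1 and (4). This proves (14).

**Step 3: the two minimizations.** Up to terms that do not depend on $b$, the criteria in Steps 2 and 3 of the algorithm are
$$\|b-\theta\|^2-2\langle\zeta+\xi,b-\theta\rangle+\lambda\,\mathrm{df}$$
and
$$\|\mathcal X(b-\theta)\|^2-2\langle\varepsilon_0+\varepsilon,\mathcal X(b-\theta)\rangle+\lambda\,\mathrm{df}.$$
By Lemma A4(c), (5) and (13), each middle term has absolute value at most
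$$\|b-\theta\|^2/(2\kappa)+4\kappa C_1\sigma^2\mathrm{df}+CD .$$
Suppose $c_\lambda\ge4\kappa C_1+1$. By (A2), both criteria then lie between $\mathcal E(b)/(2\kappa)-CD$ and $C\{\mathcal E(b)+D\}$ on their candidates. Therefore
$$\mathcal E(\hat b)\le C\{\mathcal E(\hat b_q)+D\}\le C\{\mathcal E(b^*)+D\}.$$
Finally, (5) gives $N\|\hat\beta-\beta\|_{2,N}^2\le4\|\hat b-\theta\|^2+4mL^2$. Together with the two cases of Step 2, this proves all the assertions. □

## Appendix C. Proofs of Theorem 2 and Corollary 1

All arrays below are constant on the blocks. Given $\tilde\beta$, let $\tilde\theta^i$ be $\sqrt m$ times its average on $B_i$. Then $\|\tilde\beta-\beta\|^2\ge\frac12\|\tilde\theta-\theta\|^2$. By (A2), the Kullback–Leibler divergence between two $q$-sparse parameters is at most $\kappa\|\theta-\theta'\|^2/(2\sigma^2)$.

**Proof of Theorem 2(a).** Consider parameters $\theta(\omega)$ indexed by the words of length $\ell$ over an alphabet of size $\alpha\ge2$. With $d_H$ the Hamming distance, suppose that
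$$c_1\sigma^2(\log\alpha)\,d_H(\omega,\omega')\le\|\theta(\omega)-\theta(\omega')\|^2\le2c_1\sigma^2(\log\alpha)\,d_H(\omega,\omega').$$
The Gilbert–Varshamov bound gives at least $\max(2,\alpha^{c\ell})$ words at mutual distance at least $\ell/4$. For small $c_1$, their divergences are at most $1/16$ of the logarithm of their number. By Fano's inequality, or Le Cam's when there are two words ([18], Theorems 2.2 and 2.5), every estimator then has loss at least $c\sigma^2\ell\log\alpha/N$ with probability at least $c$ for one of the words.

We construct such a family for whichever of $\psi_1,\psi_2,\psi_3$ is largest.

*The term $\psi_1$.* Take $q$ disjoint groups of $\lfloor p/q\rfloor$ covariates. In each group, give one covariate the constant coefficient $\pm\delta$. Then $\ell=q$ and $\alpha=2\lfloor p/q\rfloor$, and we set $2N\delta^2=c_1\sigma^2\log\alpha$. The resulting bound is $c\psi_1$.

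*The term $\psi_2$.* If this term is largest, then $\Lambda\ge q$ and $\psi_2=L^2k^{-2s}$. The hypothesis $L^2/M\le C_0\psi$ gives $M\ge ck$. Let $k'\asymp k$ be the largest power of two not exceeding $\min(k,M)$. Divide the blocks into $k'$ equal runs, and put $u_n=(a-\frac12)/k'$ on run $a$.

Fix a smooth function $\chi$ supported in $(0,1)$ with $\chi(\frac12)=1$. On the first $q$ coordinates, set
$$f(u)=\delta\sum_{a=1}^{k'}\omega_a\,\chi(k'u-a+1),\qquad \omega_a\in\{0,1\}^q,\qquad \delta^2=c\sigma^2k'/N .$$
Its Lipschitz and Hölder constants are at most $C\delta\sqrt q\,(k')^s$, which is at most $L$ for small $c$. Here $\ell=qk'$ and $\alpha=2$, and the bound is $c\psi_2$.

In these two families the $u_n$ do not depend on $\omega$. Using only them proves the statement for observed $u_n$.

*The term $\psi_3$.* If this term is largest, the hypothesis gives $M\ge cK$. Let $K'\asymp K$ be the largest power of two not exceeding $\min(K,M)$, and use $K'$ equal runs. Take $f(u)=(Lu,0,\dots,0)$. On run $a$, put
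$$u_n=(a-1)/K'+\delta\omega_a,\qquad \omega_a\in\{0,1\},\qquad \delta^2=cK'/\Lambda .$$
Since $\delta\le1/K'$, these values are ordered and lie in $[0,1]$. Each changed letter adds $NL^2\delta^2/K'=c\sigma^2$ to the squared distance. Here $\ell=K'$ and $\alpha=2$, and the bound is $c\psi_3$. □

**Proof of Theorem 2(b).** This is a vector form of the failure of linear estimators on bounded variation classes [7]. Draw $i_0$ uniformly from $\{1,\dots,M\}$ and, independently, $v$ uniformly from $\{\pm q^{-1/2}\}^q$. Put $f(u)=Luv$ on $S=\{1,\dots,q\}$, and $u_n=\mathbf 1\{n\ge n_{i_0}\}$. The columns of $\theta$ in $S$ are centered and uncorrelated, with covariance
$$\Gamma=\frac{mL^2}{qM}\big(\min(i,i')\big)_{i,i'\le M}.$$
The matrix $(\min(i,i'))$ has eigenvalues $\{4\sin^2((2a-1)\pi/(4M+2))\}^{-1}$, $a\le M$. So the eigenvalues of $\Gamma$ satisfy $\gamma_a\ge\sigma^2\Lambda/(\pi^2qa^2)$.

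The average risk of a linear estimator depends only on the first two moments of the prior. It is therefore at least the Bayes risk under the Gaussian prior with the same moments. By (A2), that risk for $\theta$ is at least
$$q\sum_{a=1}^M\big(\gamma_a^{-1}+\kappa/\sigma^2\big)^{-1}\ge cq\sigma^2\sqrt{\Lambda/q},$$
where we used $1\le\sqrt{\Lambda/q}\le M$. Dividing by $2N$ gives the claim. □

**Proof of Corollary 1.** Fix a block and a set of $d=\min\{p,(\nu+2)q\}$ covariates. By Bernstein's inequality and a $1/4$-net, their empirical second moment matrix is within $1/(2K_0^2)$ of its mean in operator norm, except with probability $2\cdot9^de^{-cm}$. A union bound over the blocks and the $\binom pd$ sets gives (A2), with $\kappa$ depending only on $K_0$. Moreover, $L^2m/N\le C(\psi_1+\psi_2)$. Theorems 1 and 2(a) now give the matching bounds. □

## Appendix D. Proof of Theorem 3

Take $T=T_q$ in Step 1 of Appendix B, so that $\|\Delta\|^2\le CD$. For $j\notin S$, (8) gives $h(W_j)\le C'D$. For $j\in S$, (5) and (11) with $A=\{j\}$ give
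$$\|\beta_j\|^2\le4\|\theta_j\|^2+4mL^2\le C'\{h(W_j)+D\}.$$
If the constant in the theorem is large enough relative to $C'$, the scores outside $S$ are at most $\vartheta$ and those in $S$ exceed $\vartheta$. □
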